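# Learning Decision Trees Properly in Quasi-Polynomial Time Takes Superpolynomially Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehrenfeucht and Haussler learn decision trees of size $s$ over $n$ variables with $n^{O(\log s)}$ time and examples, and they asked whether polynomially many examples would do. We answer in the negative for learners that output a decision tree, as theirs does. Unless SAT has randomized subexponential-time algorithms: (i) no quasi-polynomial-time learner gets by with polynomially many examples, even if it may output any DNF formula and need only reach error $0.49$; and (ii) no quasi-polynomial-time algorithm finds a consistent tree of size polynomial in $n$ and the optimum.

## 1 Introduction

The algorithm of Ehrenfeucht and Haussler [9] is the basic positive result on learning decision trees under arbitrary distributions. It is *proper*: its hypothesis is again a decision tree. It is slow, and it also consumes far more data than statistics requires. We show that, at its speed, a proper learner cannot avoid a superpolynomial amount of data.

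Two upper bounds are classical. Fix the accuracy and the confidence, and let the target have $s$ leaves and $n$ variables. Searching exhaustively for a consistent tree and applying Occam's razor [6] gives

$$\text{examples } O(s\log n),\qquad \text{time } n^{O(s)}. \tag{1}$$

The algorithm of [9] finds a consistent tree of minimum rank, which may be much larger than the target. It gives

$$\text{examples } n^{O(\log s)},\qquad \text{time } n^{O(\log s)}. \tag{2}$$

Ehrenfeucht and Haussler asked whether the number of examples in (2) can be reduced to a polynomial in $n$ and $s$. Klivans and Servedio [14, Section 5] return to this question and obtain, with hypotheses that are not trees,

$$\text{examples } 2^{\tilde O(s^{1/3})}\log n,\qquad \text{time } n^{\tilde O(s^{1/3})}. \tag{3}$$

Under the uniform distribution the answer is positive. There the target can be cut off at logarithmic depth, and dynamic programming finds a small tree [19].

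The known lower bounds leave the question open. Hancock, Jiang, Li and Tromp [11] show that it is hard to find a consistent tree of size $s\,2^{\log^{\gamma}s}$ for $\gamma<1$, but this size is only $s^{1+o(1)}$. Alekhnovich et al. [1] rule out polynomial-time proper learning under a strong hardness assumption for SAT. Koch, Strassle and Tan [15] prove a time bound of $n^{\tilde\Omega(\log\log s)}$ under the randomized exponential time hypothesis, and of $n^{\Omega(\log s)}$ under a conjecture about set cover. Vardi [22] obtains hardness for arbitrary hypotheses from a lattice assumption. A time bound that ignores the number of examples can never exceed (2), so it cannot answer the question.

We prove a bound that takes both resources into account. Assume that for some $\delta>0$, satisfiability of formulas of length $\lambda$ has no randomized algorithm running in time $2^{\lambda^\delta}$. Then for every $a$ there is a $b>0$ such that no learner with decision tree or DNF hypotheses achieves

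$$\text{examples } (ns)^{\log^b(ns)},\qquad \text{time } 2^{O(\log^a(ns))}. \tag{4}$$

The size of the hypothesis is limited only by the running time. Some assumption is needed, because if $\mathrm P=\mathrm{NP}$ then the search in (1) takes polynomial time. We do not settle the question for arbitrary hypotheses.

**Method and Credits:** A learner that draws $M$ examples does not notice if a fraction much smaller than $1/M$ of the labels is wrong. Blanc, Koch, Strassle and Tan [4] also exploit the fact that only the sample has to be realizable. They derive tradeoffs from worst-case hardness for specially constructed classes.

We therefore seek hard distributions on which a tree of size $s$ has error $s^{-\omega(1)}$. Our tree inspects $N$ blocks of variables. Each block has $K$ possible exceptions, each of probability $p$, and after every exception the tree needs a separate copy of its remaining work. Providing for $j$ exceptions multiplies the size by about $(NK)^j$ and leaves error $(NKp)^j$. So we need $1/p$ to exceed every power of $NK$.

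This calls for a covering problem whose hardness gap exceeds every power of its own optimum. The problem we use is minimum monotone satisfying assignment at depth three [2, 8]. Direct reductions from two-prover games give a gap of at most about the optimum. We get past this by encoding the proof in a multiplicity code [17] and answering many repetitions of the game from that one short encoding.

Routing many queries through a curve is from [3]. Lemma 1 is a simple form of the differential-equation argument of Kopparty [16] and of Kalev and Ta-Shma [13]. Umans [21] earlier used dispersers to obtain large gaps for other minimization problems. Our distribution over blocks follows the pattern of the product construction in [1] and of the reductions for monomials in [10].

## 2 Examples Versus Time

Logarithms are to base 2. The *size* of a decision tree is its number of leaves. A tree of size $s$ is also a DNF formula with at most $s$ terms, one for each leaf labeled 1. A lower bound for DNF hypotheses therefore covers proper learners.

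**Definition 1.** Fix $\epsilon<1/2$. A *learner* is a randomized algorithm that receives $n$ and $s$ and draws independent examples from an arbitrary distribution on $\{0,1\}^n$, labeled by a decision tree of size at most $s$. With probability at least $2/3$ it must output a DNF formula with error at most $\epsilon$.

We use the PCP theorem in its quasi-linear form [7], together with the parallel repetition theorem [20].

**Fact.** *There are a finite alphabet $\Sigma$, a constant $\kappa>0$, and a polynomial-time algorithm with the following property. It maps a 3-CNF formula $\phi$ of length $\lambda$ to an integer $N$, with $\lambda\le N\le\lambda^{1+o(1)}$, and a nonempty list of at most $N$ constraints $(i,i',\rho)$, where $i,i'\in[N]$ and $\rho\subseteq\Sigma^2$.*

1. *If $\phi$ is satisfiable, some $\pi:[N]\to\Sigma$ has $(\pi(i),\pi(i'))\in\rho$ for every constraint.*
2. *Suppose $\phi$ is unsatisfiable. Let $d\ge1$ and $A,B:[N]^d\to\Sigma^d$. Draw $d$ constraints $(i_t,i'_t,\rho_t)$ uniformly and independently. The probability that*
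$$\bigl(A(i_1,\dots,i_d)_t,\;B(i'_1,\dots,i'_d)_t\bigr)\in\rho_t\quad\text{for all }t$$
*is at most $2^{-\kappa d}$.*

Throughout this section $k\ge4$ is a fixed integer, $N$ is as in the Fact, and

$$m=\lceil N^{1/k^2}\rceil,\qquad \Lambda=\lceil N^{3/k}\rceil .$$

All estimates are for $N$ sufficiently large in terms of $k$.

We start with a counting lemma. Its bound does not depend on the degree $\Delta$ once $q$ is large enough, and this is what we will need.

**Lemma 1.** *Let $q>m\Delta$ be prime, and let $P\subseteq\mathbb F_q^m$ with $|P|<2^m$. At most $mq^m$ polynomials $g\in\mathbb F_q[X]$ of degree at most $\Delta$ satisfy*

$$\bigl(g(t),g'(t),\dots,g^{(m-1)}(t)\bigr)\in P\quad\text{for all } t\in\mathbb F_q. \tag{5}$$

**Proof.** The multilinear polynomials in $Y_0,\dots,Y_{m-1}$ form a space of dimension $2^m$. So some nonzero multilinear $Q_0$ vanishes on $P$. For a multilinear $Q$, write $Q[g]=Q(g,g',\dots,g^{(m-1)})$. This is a polynomial in $X$ of degree at most $m\Delta<q$. If $g$ satisfies (5), then $Q_0[g]$ has $q$ roots, and hence $Q_0[g]=0$.

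As long as $Q_i$ is not constant, let $Y_{\nu_i}$ be its variable of highest index and write

$$Q_i=Q_{i+1}Y_{\nu_i}+R_i .$$

Here $Q_{i+1}\ne0$, and both $Q_{i+1}$ and $R_i$ involve only variables of index below $\nu_i$. After at most $m$ steps we reach a nonzero constant. This sequence does not depend on $g$.

For each $g$ satisfying (5) there is thus an $i<m$ with $Q_i[g]=0$ and $Q_{i+1}[g]\ne0$. Since $Q_{i+1}[g]$ has degree below $q$, it is nonzero at some $t\in\mathbb F_q$. Put $\nu=\nu_i$. Differentiating the identity $Q_i[g]=0$ a total of $u\ge0$ times gives, by induction on $u$,

$$Q_{i+1}[g]\cdot g^{(\nu+u)}=F_{i,u}\bigl(g,g',\dots,g^{(\nu+u-1)}\bigr),$$

where the polynomial $F_{i,u}$ does not depend on $g$.

Evaluate these identities at $t$. They show that $i$, $t$ and the values $g(t),\dots,g^{(\nu-1)}(t)$ determine every derivative of $g$ at $t$. As $\deg g$ is below the characteristic, Taylor's formula then determines $g$. There are at most $m\cdot q\cdot q^{m-1}$ choices for these data. $\Box$

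**Definition 2.** A *cover system* consists of a set $U$ of *claims*, a nonempty set $E$ of *challenges*, and, for each $e\in E$, a family $V_e$ of nonempty subsets of $U$, called the *replies* to $e$. A set $S\subseteq U$ *answers* $e$ if $v\subseteq S$ for some $v\in V_e$. The *size* of the system is $|U|+|E|+\sum_e|V_e|$.

**Theorem 1.** *From $\phi$ one can construct, in time $2^{O(\Lambda)}$, a cover system of size at most $2^\Lambda$ in which every reply has at most $N$ claims, such that:*

1. *If $\phi$ is satisfiable, some set of at most $N^2$ claims answers every challenge.*
2. *If $\phi$ is unsatisfiable, every set of at most $2^m/N$ claims answers at most a fraction $1/N$ of the challenges.*

**Proof.** Put

$$H=\lceil N^{1/k}\rceil,\qquad d=\lceil m\log^2N\rceil,\qquad \Delta=kHd,$$

and let $q$ be the least prime above $m\Delta$. Then $q\le2m\Delta\le N^{1/k+2/k^2+o(1)}$. Since $k\ge4$, it follows that

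$$2q\le N,\qquad q^k\le N^2,\qquad qm^k\le N^{5/(2k)+o(1)}. \tag{6}$$

Identify $\Sigma$ with a subset of $\mathbb F_q$, and $[N]$ with a subset of $\{0,\dots,H-1\}^k\subseteq\mathbb F_q^k$.

*The system.* A claim is a pair $(x,J)$, where $x\in\mathbb F_q^k$ and $J\in\mathbb F_q[Z_1,\dots,Z_k]$ has total degree below $m$. Its intended meaning is that the Taylor expansion at $x$ of the encoded proof begins with $J$.

For $I=(i_1,\dots,i_d)\in[N]^d$, let $c_I:\mathbb F_q\to\mathbb F_q^k$ be the polynomial curve of degree below $d$ with $c_I(t)=i_t$ for $t=1,\dots,d$. An *opening* of $I$ consists of a polynomial $g\in\mathbb F_q[X]$ of degree at most $\Delta$ and, for each $t\in\mathbb F_q$, a claim $(c_I(t),J_t)$ such that

$$g(t+X)\equiv J_t\bigl(c_I(t+X)-c_I(t)\bigr)\pmod{X^m}. \tag{7}$$

The *value* of the opening is $(g(1),\dots,g(d))$.

A challenge is a sequence of $d$ constraints $(i_t,i'_t,\rho_t)$ from the list. Consider an opening of $(i_1,\dots,i_d)$ and an opening of $(i'_1,\dots,i'_d)$ whose values satisfy all $d$ constraints. The set of claims used by such a pair of openings is a reply to the challenge.

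A reply has at most $2q\le N$ claims. Moreover $|U|\le q^{k+m^k}$, $|E|\le N^d$ and $|V_e|\le|U|^{2q}$. By (6), the logarithm of the size is $O(qm^k\log N)$, which is below $\Lambda$. Enumerating all candidate openings constructs the system in time $2^{O(\Lambda)}$.

*The satisfiable case.* Let $\pi$ satisfy all constraints. Extend it to a polynomial $f$ on $\mathbb F_q^k$ of degree below $H$ in each variable. For each $x$, let $J_x$ be the part of $f(x+Z)$ of total degree below $m$ in $Z$. The set $S=\{(x,J_x):x\in\mathbb F_q^k\}$ has $q^k\le N^2$ elements.

For every $I$, the polynomial $g=f\circ c_I$ has degree at most $\Delta$. Each coordinate of $c_I(t+X)-c_I(t)$ is divisible by $X$, so the discarded terms of $f(c_I(t)+Z)$ contribute nothing modulo $X^m$. Hence (7) holds with the claims in $S$. This opening has value $(\pi(i_1),\dots,\pi(i_d))$. So $S$ answers every challenge.

*The unsatisfiable case.* Let $|S|\le2^m/N$, and fix $I$. By (7), the element $t$ and the claim $(c_I(t),J_t)$ determine the vector $(g(t),\dots,g^{(m-1)}(t))$. For openings of $I$ that use only claims from $S$, all these vectors therefore lie in one set $P$ with $|P|\le q|S|<2^m$. By Lemma 1, these openings have at most $L=mq^m\le N^{m+1}$ different values.

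For each $I$, list those values that belong to $\Sigma^d$. For $\alpha\in[L]$, let $A_\alpha(I)$ be the $\alpha$th entry of the list, or an arbitrary element of $\Sigma^d$ if there is no such entry. If $S$ answers a challenge, then some pair of functions $(A_\alpha,A_\beta)$ satisfies all its constraints. By the Fact, the fraction of challenges answered is at most

$$L^22^{-\kappa d}\le 2^{\,2(m+1)\log N-\kappa m\log^2N}\le 1/N. \qquad\Box$$

**Remark 1.** Writing down a value for each $I$ directly would take $N^d$ claims. The encoding serves all these tuples with $N^2$ claims. Even a superpolynomially larger set of claims leaves only a short list of values for each tuple.

We now turn the gap between $N^2$ and $2^m/N$ into a gap between the size of a tree and the inverse of its error.

**Theorem 2.** *Let $s=2^{6\Lambda}$. From $\phi$ one can construct an integer $n\le s$ and a distribution $\mu$ on $\{0,1\}^n\times\{0,1\}$, where the construction and each draw from $\mu$ take time $2^{O(\Lambda)}$, such that:*

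1. *If $\phi$ is satisfiable, some decision tree of size at most $s$ has error at most $s^{-m/(18\log N)}$ under $\mu$.*
2. *If $\phi$ is unsatisfiable, every DNF formula with at most $2^N$ terms has error at least $1/2-4/m$ under $\mu$.*

**Proof.** Take the cover system of Theorem 1, and put $p=2^{-\lceil m/2\rceil}$. A *block* has a variable $y_u$ for each claim $u$, and a variable $z_{e,v}$ for each $e\in E$ and $v\in V_e$. We fill a block in one of two ways.

- For a *random block*, form $R\subseteq U$ by including each claim independently with probability $p$. Set $y_u=1$ iff $u\in R$, and set $z_{e,v}=1$ iff $v\cap R\ne\emptyset$.
- For a *challenge block*, choose $e\in E$ uniformly. Set $z_{e,v}=1$ for all $v\in V_e$, and set every other variable to 0.

An example consists of $N$ blocks, so $n\le N2^\Lambda\le s$. Its label is a fair coin. A positive example has $N$ independent random blocks. A negative example is obtained from a positive one by replacing a uniformly chosen block with an independent challenge block. This defines $\mu$, and the time bound is immediate.

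*The satisfiable case.* Let $S$ answer every challenge, with $|S|\le N^2$. For each $e$, choose a reply $v_e\in V_e$ with $v_e\subseteq S$. Put $j=\lceil\Lambda/\log N\rceil$. The tree treats the blocks in order, as follows.

1. Query the variables $y_u$, $u\in S$, of the current block until one equals 1. Call this event a *hit*. At the $j$th hit along the path, output 1. At an earlier hit, go directly to the next block.
2. If the block has no hit, query its variables $z_{e,v_e}$, $e\in E$. Output 0 as soon as one equals 1. If none does, go to the next block.
3. After the last block, output 1.

A leaf is determined by its sequence of at most $j$ hits and, if it outputs 0, by the block and challenge that caused this. Each hit is specified by a block and a member of $S$. The size is therefore at most

$$(N^3+1)^j\,(N|E|+1)\le N^{4j}\cdot2N2^\Lambda\le2N^52^{5\Lambda}\le s .$$

In a random block without a hit we have $R\cap S=\emptyset$, so every $z_{e,v_e}$ is 0. Thus the tree never outputs 0 in a random block, and it is correct on all positive examples. A challenge block has no hit and has some $z_{e,v_e}=1$, so the tree outputs 0 whenever it reaches one.

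An error therefore requires hits in $j$ different random blocks. Each random block satisfies $R\cap S\neq\emptyset$ with probability at most $N^2p$, independently of the others. The error is at most

$$\binom Nj(N^2p)^j\le(N^32^{-m/2})^j\le2^{-mj/3}\le s^{-m/(18\log N)} .$$

*The unsatisfiable case.* For a term $T$, let $T_i$ be the conjunction of its literals in block $i$. Let $S(T_i)$ consist of the claims $u$ such that $y_u$ occurs in $T_i$, together with all members of the replies $v$ such that some $z_{e,v}$ occurs in $T_i$. Call block $i$ *strict* for $T$ if $T_i$ contains an unnegated variable or if $|S(T_i)|>2^m/N$. We make two observations.

(a) If block $i$ is strict, a random block satisfies $T_i$ with probability at most $2^{-m/3}$. Indeed, any one variable equals 1 with probability at most $Np\le2^{-m/3}$. If instead all literals are negated, the block satisfies $T_i$ exactly when $R$ avoids $S(T_i)$. This has probability at most $\exp(-p2^m/N)\le2^{-m/3}$.

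(b) If block $i$ is not strict, a challenge block satisfies $T_i$ with probability at least $1-1/N$. Indeed, all literals are negated, so the block for $e$ falsifies $T_i$ only if some $z_{e,v}$ occurs in $T_i$. In that case $S(T_i)$ answers $e$. By Theorem 1, this happens for at most a fraction $1/N$ of the challenges.

Let $h$ be a DNF formula with at most $2^N$ terms. Draw a positive example $x^+$, and obtain a negative example $x^-$ from it by replacing a block as above. Call a term *narrow* if it has at least $6N/m$ strict blocks. By (a) and independence, $x^+$ satisfies a given narrow term with probability at most $2^{-2N}$. It therefore satisfies some narrow term of $h$ with probability at most $2^{-N}$.

Now fix an $x^+$ that satisfies a term $T$ of $h$ that is not narrow. The replaced block is strict for $T$ with probability below $6/m$. By (b), $x^-$ still satisfies $T$ with probability at least $1-6/m-1/N$. Hence

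$$\Pr[h(x^-)=1]\ \ge\ \Pr[h(x^+)=1]-2^{-N}-\frac6m-\frac1N\ \ge\ \Pr[h(x^+)=1]-\frac8m .$$

The error of $h$ equals $\frac12\Pr[h(x^+)=0]+\frac12\Pr[h(x^-)=1]$, which is at least $1/2-4/m$. $\Box$

**Theorem 3.** *Let $a\ge1$, let $k>3a$ be an integer, and put $b=1/(4k)$. Suppose that for some $\epsilon<1/2$ there is a learner that runs in time $2^{O(\log^a(ns))}$ and draws $O\bigl((ns)^{\log^b(ns)}\bigr)$ examples. Then satisfiability of 3-CNF formulas of length $\lambda$ has a bounded-error randomized algorithm running in time $2^{\lambda^{3a/k+o(1)}}$.*

**Proof.** Given $\phi$, construct $n$, $s$ and $\mu$ as in Theorem 2. Run the learner on examples from $\mu$. Reject if it exceeds its bound on time or examples, or fails to output a DNF formula. Otherwise test its output $h$ on $N$ fresh examples. Accept iff the observed error is at most the midpoint of $\epsilon$ and $1/2$.

Since $\log(ns)\le12\Lambda$, the total time is $2^{O(\Lambda^a)}=2^{O(N^{3a/k})}$, which is within the stated bound. As $3a<k$, the formula $h$ has at most $2^N$ terms.

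If $\phi$ is unsatisfiable, then $h$ has error at least $1/2-o(1)$. By Hoeffding's inequality we accept with probability $o(1)$.

If $\phi$ is satisfiable, let $\tau$ be the tree of Theorem 2 and let $\eta$ be its error. The bound $M$ on the number of examples satisfies

$$\log_sM=O(\Lambda^b)=O\bigl(N^{3/(4k^2)}\bigr),\qquad\text{whereas}\qquad \eta\le s^{-N^{1/k^2}/(18\log N)}.$$

Hence $M\eta=o(1)$. Compare our run with a run that uses the same points and the same coins, but takes its labels from $\tau$. The two runs coincide with probability at least $1-M\eta$, and Definition 1 applies to the second. So with probability at least $2/3-o(1)$, the formula $h$ has error at most $\epsilon+\eta$ under $\mu$. We then accept with probability $1-o(1)$. A constant number of repetitions gives bounded error. $\Box$

We say that *SAT is not subexponential* if, for some $\delta>0$, satisfiability of 3-CNF formulas of length $\lambda$ has no bounded-error randomized algorithm running in time $O(2^{\lambda^\delta})$. We may take $\delta<1$. Choosing $k>3a/\delta$ in Theorem 3 gives the result announced in (4).

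**Corollary 1.** *If SAT is not subexponential, then for every $a\ge1$ there is a $b\in(0,1)$ such that no learner runs in time $2^{O(\log^a(ns))}$ with $O\bigl((ns)^{\log^b(ns)}\bigr)$ examples. In particular, decision trees cannot be properly learned in quasi-polynomial time from polynomially many examples.*

For the running time in (2), take $a=2$ and $k=7$. By the sparsification lemma [12], an algorithm with running time $2^{\lambda^{6/7+o(1)}}$ contradicts the randomized exponential time hypothesis.

**Corollary 2.** *Under the randomized exponential time hypothesis, no learner runs in time $n^{O(\log s)}$ with $O\bigl((ns)^{\log^{1/28}(ns)}\bigr)$ examples.*

**Remark 2.** This does not conflict with (2). The algorithm of [9] may draw so many examples that it sees labels on which $\tau$ is wrong, and then its guarantee does not apply to $\mu$. The reduction works only for learners that use few examples.

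## 3 Applications

The same construction limits two other tasks. In both, the algorithm may use as many examples as its running time permits. We assume in this section that SAT is not subexponential.

**Application 1: Finding a Simple Consistent Tree.**

One way to improve (2) would be to find a smaller consistent tree. A more liberal way is offered by the Occam theorem of Li, Tromp and Vitányi [18]. There the hypothesis $h$ may be large, provided that its Kolmogorov complexity $K(h\mid\tau,n,s)$ given the target $\tau$ is small. Neither way reaches polynomial bounds.

**Corollary 3.** *For every $a\ge1$ there is a $b>0$ such that no deterministic algorithm does the following. Given $n$, $s$ and $M$ examples labeled by a tree $\tau$ of size at most $s$, it runs in time $2^{O(\log^a(nsM))}$ and outputs a consistent tree or DNF formula $h$ with*

$$K(h\mid\tau,n,s)=O\bigl((ns)^{\log^b(ns)}\bigr).$$

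**Proof.** Take the $b$ that Corollary 1 provides for $2a$. Suppose such an algorithm exists, and let $B$ be its complexity bound, rounded up. We use the counting argument of [18]. For fixed $\tau,n,s$, the algorithm has fewer than $2^{B+1}$ possible outputs. An output with error above $1/4$ is consistent with $M$ random examples with probability at most $(3/4)^M$. For $M=3(B+3)$, the probability that any such output is consistent is at most $1/4$.

We thus have a learner with $\epsilon=1/4$ and $O(B)$ examples. Since $\log(nsM)=O(\log^2(ns))$, it runs in time $2^{O(\log^{2a}(ns))}$. This contradicts Corollary 1. $\Box$

A tree of size $s'$ can be described in $O(s'\log n)$ bits. So no deterministic quasi-polynomial-time algorithm always finds a consistent tree of size polynomial in $n$ and the optimum. Under our stronger assumption, this replaces the bound $s^{1+o(1)}$ of [11] by a superpolynomial one.

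**Application 2: Learning with Very Little Noise.**

Suppose that the labels are only promised to agree with some tree of size $s$ up to error $\eta$. One might hope that the running time in (2) survives when $\eta$ is a sufficiently small inverse polynomial. For tree and DNF hypotheses it does not.

**Corollary 4.** *For every $a\ge1$ there is a $b>0$ with the following property. No algorithm running in time $2^{O(\log^a(ns))}$ outputs, with probability at least $2/3$, a DNF formula of error at most $0.49$ under every distribution on labeled examples for which some tree of size at most $s$ has error at most $(ns)^{-\log^b(ns)}$.*

**Proof.** Choose $k$ and $b$ as for Corollary 1. If $\phi$ is satisfiable, the estimates in the proof of Theorem 3 show that $\mu$ meets the promise. If $\phi$ is unsatisfiable, every formula that the algorithm has time to write has error at least $1/2-o(1)$. The test in that proof then decides satisfiability within the same time bound, contrary to the assumption. $\Box$

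## 4 Conclusions

The main remaining question concerns arbitrary hypotheses. Our distribution does not address it: a small CNF formula, stating that every block has some $y_u=1$, classifies almost all of its examples. The question also remains open for decision lists of terms, the hypotheses used in Blum's version [5] of (2).

For trees there is still a quantitative gap. At running time $n^{O(\log s)}$ with $n=s$, the exponent of the number of examples lies between $\log^{1/28}s$ and $O(\log s)$, under the hypothesis of Corollary 2. We have not optimized the constant $1/28$. Can it be brought close to 1?

Finally, can the assumption be weakened to the statement that NP has no randomized quasi-polynomial-time algorithms? It would suffice to construct cover systems of quasi-polynomial size with a gap as in Theorem 1 that exceeds every power of $N$.

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.* 74 (2008).

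[2] M. Alekhnovich, S. Buss, S. Moran, T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic* 66 (2001).

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45 (1998).

[4] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222 (2025).

[5] A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Inform. Process. Lett.* 42 (1992).

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inform. Process. Lett.* 24 (1987).

[7] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54 (2007).

[8] I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inform. Process. Lett.* 89 (2004).

[9] A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Inform. Comput.* 82 (1989).

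[10] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.* 39 (2009).

[11] T. Hancock, T. Jiang, M. Li, J. Tromp. Lower bounds on learning decision lists and trees. *Inform. Comput.* 126 (1996).

[12] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63 (2001).

[13] I. Kalev, A. Ta-Shma. Unbalanced expanders from multiplicity codes. *Proc. RANDOM* (2022).

[14] A. Klivans, R. Servedio. Toward attribute efficient learning algorithms. arXiv:cs/0311042 (2003).

[15] C. Koch, C. Strassle, L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. *Proc. SODA* (2023); arXiv:2210.06375.

[16] S. Kopparty. List-decoding multiplicity codes. *Theory of Computing* 11 (2015).

[17] S. Kopparty, S. Saraf, S. Yekhanin. High-rate codes with sublinear-time decoding. *J. ACM* 61 (2014).

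[18] M. Li, J. Tromp, P. Vitányi. Sharpening Occam's razor. *Inform. Process. Lett.* 85 (2003).

[19] D. Mehta, V. Raghavan. Decision tree approximations of Boolean functions. *Theoret. Comput. Sci.* 270 (2002).

[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27 (1998).

[21] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *Proc. FOCS* (1999).

[22] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514 (2026).
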